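# Sharp Rates in Sample Size, Width and Depth for Neural Diffusion Models on Low-Dimensional Multi-Modal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a diffusion model trained by denoising score matching on $n$ samples from a sub-Gaussian distribution on $M$ subspaces of dimension $k$ in $\mathbb R^d$. For one tuned ReLU architecture, Wu & Cai (2026a) state the $W_1$ error bound $d^3M^2n^{-1/k}\,\mathrm{polylog}\,n$. We determine the error as a function of both the sample size and the architecture. For $k\ge3$, and all widths $W$ and depths $L$ above mild thresholds, a single network attains
$$(M/n)^{1/k}+\mathrm{polylog}(M)\,\big(M/(W^2L^2\log W)\big)^{1/k},$$
with no factor of $d$ or $\log n$. We prove matching lower bounds for both terms, up to the factor $\mathrm{polylog}(M)$. The guarantee holds for a discrete-time sampler and for approximate minimizers. It extends to every $W_r$ and to data near unions of manifolds. We also show that the width stated in the earlier theorem is too small for its conclusion to hold.

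## 1. Introduction

A diffusion model learns to denoise corrupted data and then generates samples by denoising repeatedly (Ho et al., 2020). Its accuracy is limited by the number of observations and by the size of its network. Statistical analyses usually tune the second to the first, and report a rate in $n$ up to logarithmic and dimension-dependent factors.

**Low-dimensional multi-modal data.** For distributions on a union of $M$ subspaces of dimension at most $k$, where $k\ge 3$, Theorem 3.4 of Wu & Cai (2026a) states that
$$\mathbb E\,W_1(\hat p,p^\star)\lesssim d^3M^2n^{-1/k}\,\mathrm{polylog}\,n. \tag{1}$$
Their estimator uses $O(\log n)$ networks of width $\widetilde O(Md\vee Mn^{1/(2k)})$, a stopping time that depends on $k$, and an exactly simulated reverse SDE. We ask which factors in (1) are necessary, and what the error is for other network sizes.

### 1.1. Main contribution

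Define the *capacity* of a network of width $W$ and depth $L$ by
$$S:=W^2L^2\log W.$$
We train one network with a time-weighted denoising loss and sample by DDPM steps followed by a simple read-out. The procedure uses neither $k$ nor $M$. When the optimization and discretization errors are small, we prove for every $r\ge1$ and $k\ne 2r$ that
$$\big(\mathbb E\,W_r^r(\hat p,p^\star)\big)^{1/r}\lesssim \Big(\frac Mn\Big)^{1/(k\vee2r)}+\log^C(eM)\Big(\frac MS\Big)^{1/k}.$$
The first term is the minimax rate in $n$ and $M$ jointly. For polynomially bounded weights, no choice of weights improves on $(M/S)^{1/k}$ in the worst case. Hence, for fixed $M$ and $k\ge3$, the $W_1$ rate $n^{-1/k}$ is attained exactly when $S\gtrsim n$.

The same counting argument shows that (1) fails at its stated width. For one fixed target, every choice of weights has error at least $n^{-1/k^2}/\mathrm{polylog}\,n$. Our theorem therefore corrects (1) as well as sharpening it.

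### 1.2. Related works

**Statistical guarantees.** Oko et al. (2023) obtained near-optimal $W_1$ rates by treating dyadic noise levels separately, an idea we also use. Azangulov et al. (2024) and Fu et al. (2026) study smooth densities on a manifold. For unions of subspaces, Wu & Cai (2026b) obtain $dM^{3/2}n^{-1/(k\vee2)}\,\mathrm{polylog}\,n$ with a kernel estimator and subspace recovery.

Chakraborty et al. (2026) prove nearly optimal $W_r$ rates for suitably chosen networks, over a broader class of targets than ours. We follow them in comparing the sampler with the empirical measure. On our class we remove the logarithms, obtain the exact dependence on $M$ and $d$ in the statistical term, and determine the dependence on the architecture.

**Network size.** Fu & Lee (2025), Mu et al. (2026) and Gao & Jiao (2026) give upper bounds on the size of score networks. Like us, Mu et al. approximate the score by a softmax over local summaries. Yang et al. (2022) study the size of push-forward generators.

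The quantity $W^2L^2\log W$ is known from function approximation (Shen et al., 2022; Ou & Bölcskei, 2024). Our Lemma A.5 is a multi-table version of bit extraction (Bartlett et al., 2019; Vardi et al., 2022), with the gapped encoding of Siegelmann & Sontag (1995).

**Other tools.** Local moment matching comes from Ghosal & van der Vaart (2001). Our discretization bound follows the posterior-covariance method of Benton et al. (2024) and Huang et al. (2024). Dimension-free denoising bounds like Lemma C.1 appear in Azangulov et al. (2024). The minimax reduction follows Singh & Póczos (2018).

### 1.3. Notation and organization

**Notation.** We fix a Wasserstein order $r\ge1$ and an exponent $\gamma>2r$, and put
$$\theta:=\tfrac12\big(1+\tfrac{\gamma}{2r}\big),\qquad q:=20\gamma\vee\tfrac{r\theta}{\theta-1},\qquad \ell:=\log S,\qquad \kappa:=\log(eM).$$
Thus $\theta>1$ and $\theta r<\gamma/2$. We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard Gaussian vector, and $\varphi_u$ for the density of $uZ$. The empirical measure of the data is $p_n$, and $\rho(\mu):=1\vee(\int\|x\|^q\,\mathrm d\mu)^{1/q}$.

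Unless stated otherwise, constants $c,C$, including those in exponents, depend only on $k,r,\gamma$ and the tail parameter $\sigma$. They never depend on $n,W,L$ or $M$.

**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 outlines the arguments. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2. Problem formulation

### 2.1. Preliminaries

**Forward process.** For $X\sim\mu$, the Ornstein–Uhlenbeck process has marginals $X_t=m_tX+\sigma_tZ$, where $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Let $s^\mu_t$ be the score of $X_t$. We index time by the noise level $u_t:=\sigma_t/m_t$, and work on the interval $[\underline T,\overline T]$ on which $S^{-1}\le u_t\le S^\gamma$.

The true denoiser and the denoiser induced by a score model $\phi$ are
$$D(y,u):=\mathbb E[X\mid X+uZ=y],\qquad D^\phi(y,u_t):=y+u_t\sigma_t\,\phi(m_ty,t).$$
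By Tweedie's formula they agree when $\phi=s^\mu$.

**Score matching.** We use the weighted loss
$$\hat{\mathcal L}_n(\phi):=\frac1n\sum_{j=1}^n\int_{\underline T}^{\overline T}u_t^\gamma\,\mathbb E_Z\big\|\phi(m_tX^{(j)}+\sigma_tZ,t)+Z/\sigma_t\big\|^2\,\mathrm dt.$$
Put $\Delta_\phi(u):=u^{-2}\,\mathbb E\|(D^\phi-D)(X+uZ,u)\|^2$. Since $\mathrm dt=\sigma_t^2\,\mathrm du/u$, the weighted score error is
$$\mathcal E_\mu(\phi):=\int_{\underline T}^{\overline T}u_t^\gamma\,\mathbb E\|\phi(X_t,t)-s_t^\mu(X_t)\|^2\,\mathrm dt=\int_{1/S}^{S^\gamma}u^\gamma\Delta_\phi(u)\frac{\mathrm du}u. \tag{2}$$
The identity of Vincent (2011) gives $\mathcal E_{p_n}(\phi)=\hat{\mathcal L}_n(\phi)-\hat{\mathcal L}_n(s^{p_n})$. This quantity is determined by the data, because $s^{p_n}$ is the score of an explicit Gaussian mixture.

**Sampling procedure.** The sampler takes $N$ DDPM steps each time the noise level halves. Its read-out limits how far later denoiser outputs can move the result.

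> **Algorithm 1.** *Input:* a score model $\phi$, an integer $N\ge1$, and $h=2^{-J}\in[1/S,1]$ with $J$ an integer.
>
> 1. Draw $\zeta$ uniformly from $[0,1]$. Set $v_i=h2^{\zeta+i/N}$ and $\beta=4^{-1/N}$. Let $I$ be the largest index with $v_I\le S^\gamma$.
> 2. Draw $\hat Y_I\sim\mathcal N(0,v_I^2I_d)$. For $i=I,\dots,1$, with fresh Gaussian vectors $Z_i$, set
> $$\hat Y_{i-1}=\beta\hat Y_i+(1-\beta)D^\phi(\hat Y_i,v_i)+v_{i-1}\sqrt{1-\beta}\,Z_i.$$
> 3. Set $\lambda_j=2^{\theta j}h$ and $O_J=0$. For $j=J-1,\dots,0$, let $O_j$ be the projection of $\hat\xi_j:=D^\phi(\hat Y_{jN},v_{jN})$ onto the ball with center $O_{j+1}$ and radius $2\lambda_{j+1}$.
> 4. *Output:* $O_0$, whose law we denote by $Q_{\phi,h}$.

The algorithm evaluates the network $O(N\log S)$ times.

### 2.2. Assumptions

**Assumption 2.1 (Sub-Gaussian law on a union of subspaces).** The target $p^\star$ is supported on $\mathcal U=\bigcup_{i=1}^MV_i$, where the $V_i\subseteq\mathbb R^d$ are linear subspaces of dimension at most $k$, with $1\le k\le d$. Moreover, $\mathbb E\exp(\|X\|^2/\sigma^2)\le2$ for $X\sim p^\star$.

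Let $\mathcal P$ denote the class of these laws. By convexity of the exponential, the assumptions of Wu & Cai (2026a) imply Assumption 2.1, with their $\sigma$ multiplied by $\sqrt k$. We need neither their lower bound on the component masses nor their condition on intersections.

## 3. Main results

**Fully connected ReLU networks.** Consider networks from $\mathbb R^{d+1}$ to $\mathbb R^d$ with $L$ affine layers separated by ReLU activations, width at most $W$, and all weights and biases in $[-B,B]$. The class $\widetilde{\mathcal{NN}}(W,L,B)$ consists of these networks with each output coordinate clipped to $[-\ell/\sigma_t,\ell/\sigma_t]$. We assume throughout that
$$W\ge C_0\,dM^2\ell^{C_0},\qquad L\ge C_0(M+\ell^{C_0}),\qquad B\ge W, \tag{3}$$
for a sufficiently large constant $C_0$. For fixed $d$ and $M$ these thresholds are polylogarithmic in $S$. They do not involve $n$.

### 3.1. Score approximation error

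**Proposition 3.1.** *For every finitely supported probability measure $\mu$ on $\mathcal U$, some $\phi\in\widetilde{\mathcal{NN}}(W,L,B)$ satisfies*
$$\mathcal E_\mu(\phi)\le C\kappa\,\rho(\mu)^\gamma\,(M/S)^{\gamma/k}.$$

The bound does not depend on the number of atoms of $\mu$, and it loses no power of $\log S$.

### 3.2. Statistical convergence rate

**Single-network ERM estimator.** Let $\hat\phi\in\widetilde{\mathcal{NN}}(W,L,B)$ be any measurable choice with $\hat{\mathcal L}_n(\hat\phi)\le\inf_\phi\hat{\mathcal L}_n(\phi)+\varepsilon_{\rm opt}$, where the infimum is over the same class. Let $\hat h$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$\hat h\ge\big(\mathcal E_{p_n}(\hat\phi)+N^{-1}\big)^{1/\gamma}\vee S^{-1}.$$
If there is none, take $\hat h=1$. Set $\hat p:=Q_{\hat\phi,\hat h}$.

**Theorem 3.2 (Upper bound).** *Under Assumption 2.1 and (3), for all $n\ge M$,*
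$$\big(\mathbb E\,W_r^r(\hat p,p^\star)\big)^{1/r}\le C\Lambda_n\Big(\frac Mn\Big)^{1/(k\vee2r)}+C\kappa^C\Big[\Big(\frac MS\Big)^{1/k}+\Big(\varepsilon_{\rm opt}+\frac1N\Big)^{1/\gamma}\Big].$$
*Here $\Lambda_n=1$ if $k\ne2r$, and $\Lambda_n=\log^{1/r}(1+n)$ if $k=2r$.*

**Theorem 3.3 (Lower bounds).** *Suppose that $M\le2^{d-k}$.*

*(a) For $n\ge M$, every estimator $\tilde p$ satisfies*
$$\sup_{p^\star\in\mathcal P}\big(\mathbb E\,W_r^r(\tilde p,p^\star)\big)^{1/r}\ge c\,(M/n)^{1/(k\vee2r)}.$$

*(b) For every architecture satisfying (3) and every $N$, there is $p^\star\in\mathcal P$ such that*
$$\inf_{\phi\in\widetilde{\mathcal{NN}}(W,L,B)}\ \inf_h\ W_1(Q_{\phi,h},p^\star)\ge c\Big(\frac M{W^2L^2\log(WB)}\Big)^{1/k}.$$

Suppose that $\varepsilon_{\rm opt}+1/N$ is small enough to be negligible. The theorems then have the following consequences.

- *Exact minimax rate.* For $k\ge3$ and every $S\ge\kappa^Cn$, the $W_1$ error is at most $C(M/n)^{1/k}$. The factor $d^3M^2\,\mathrm{polylog}\,n$ in (1) becomes the optimal $M^{1/k}$, and the sample complexity is $\Theta(M\varepsilon^{-k})$.
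- *Exact dependence on the architecture.* Fix $M\le 2^{d-k}$, and let $k\ne2r$ and $B\le W^{O(1)}$. The worst-case risk is of order $n^{-1/(k\vee2r)}+(W^2L^2\log W)^{-1/k}$, uniformly in $d$.
- *Width against depth.* For fixed $d,M$ and $k\ge3$, a network of polylogarithmic depth needs width $\widetilde\Theta(\sqrt n)$ for the optimal $W_1$ rate. A deep network of polylogarithmic width needs only $\widetilde\Theta(\sqrt n)$ parameters.

The next result concerns the original sampler and network class of Wu & Cai (2026a), without our modifications.

**Proposition 3.4.** *Fix $d\ge k\ge3$ and $M=1$. Consider the reverse SDE of Wu & Cai (2026a), with their time partition and clipping, and with any sequence of architectures satisfying $W=\widetilde O(n^{1/(2k)})$, $L=O(\log^3n)$ and $B=\exp(O(\log^2n))$. There is a compactly supported $p^\star$ on a $k$-dimensional subspace such that, for all large $n$ and every choice of weights, the output law is at $W_1$ distance at least $n^{-1/k^2}/\mathrm{polylog}\,n$ from $p^\star$.*

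### 3.3. Extension to data near nonlinear sets

**Assumption 3.5.** A compact set $\mathcal M\subset[-1,1]^d$ can be covered by $A\varepsilon^{-k}$ balls of radius $\varepsilon$ for every $\varepsilon\le1$, where $k>2r$ is real. The target is supported within distance $\eta\le1$ of $\mathcal M$.

This covers finite unions of compact manifolds, intersecting or not, and fractal sets.

**Theorem 3.6.** *Suppose that Assumption 3.5 holds, and that (3) holds with $M=1$. Allow all constants to depend also on $d$ and $A$. The same estimator satisfies*
$$\mathbb E\,W_r(\hat p,p^\star)\le C\big[n^{-1/k}+S^{-1/k}+\eta+(\varepsilon_{\rm opt}+1/N)^{1/\gamma}\big].$$

## 4. Analysis

**Proof sketch of Proposition 3.1.** Let $h_0\asymp(M/S)^{1/k}$. At noise level $2^jh_0$, the weighted loss only requires accuracy $2^{-Cj}$. Moment matching achieves this with $\mathrm{poly}(j)$ bits per cell of side $2^jh_0$. The number of cells decreases geometrically in $j$, so all levels together take $O(Mh_0^{-k})$ bits. The network stores these bits, retrieves those that describe the neighborhood of its input, and computes a posterior mean.

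**Proof sketch of Theorem 3.2.** We use no generalization bound for the score, so there is no upper limit on the network size. The error is split at $p_n$, and the two parts are controlled as follows.

**Proposition 4.1.** *Let $\mu$ be a finitely supported probability measure on $\mathcal U$. If $h=1$ or $\mathcal E_\mu(\phi)+1/N\le h^\gamma$, then $W_r(Q_{\phi,h},\mu)\le C(\kappa\rho(\mu))^Ch$.*

**Lemma 4.2.** *For $p^\star\in\mathcal P$ and $n\ge M$, we have $(\mathbb E\,W_r^r(p_n,p^\star))^{1/r}\le C\Lambda_n(M/n)^{1/(k\vee2r)}$.*

For Proposition 4.1, the learned and exact chains can be coupled to agree down to noise level $2^jh$, except with probability about $2^{-j\gamma/2}$. The read-out limits the cost of a failure at that level to about $2^{\theta j}h$. Since $\theta r<\gamma/2$, the expected costs form a geometric series.

**Proof sketch of Theorem 3.3.** Part (a) is a testing argument. For part (b), the attainable output laws have metric entropy $O(W^2L^2\log(WB))$, whereas a random $m$-point measure needs order $m$ bits to describe at accuracy $(M/m)^{1/k}$.

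## 5. Discussion

The sample size and the capacity $W^2L^2\log W$ enter the $W_1$ error through the same exponent when $k\ge3$. Several gaps remain. The capacity bounds differ by a power of $\log(eM)$, and they match only for polynomially bounded weights. The case $k=2r$ retains a logarithm. We do not claim that the dependence on $N$ is optimal.

Our upper bounds use the weighted loss and the read-out, so they do not cover the unmodified estimator of Wu & Cai (2026a). We also do not show that gradient methods reach a small $\varepsilon_{\rm opt}$. Finally, for $S\gg n$ and accurate training and sampling, the generated law is close to $p_n$. This is optimal for the present class, which has no smoothness to exploit, but it gives no guarantee that generated samples differ from the training data.

## A. Proof of Theorems and Propositions

### A.1. Proof of Theorem 3.2

Put $\rho=\rho(p_n)$. The functionals $\hat{\mathcal L}_n$ and $\mathcal E_{p_n}$ differ by a constant, so Proposition 3.1 gives
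$$\mathcal E_{p_n}(\hat\phi)\le C\kappa\rho^\gamma(M/S)^{\gamma/k}+\varepsilon_{\rm opt}.$$
Since $S^{-1}\le(M/S)^{1/k}$, the definition of $\hat h$ and Proposition 4.1 yield
$$W_r(\hat p,p_n)\le C(\kappa\rho)^C\big[(M/S)^{1/k}+(\varepsilon_{\rm opt}+1/N)^{1/\gamma}\big].$$
For every fixed $m\ge q$, Jensen's inequality gives $\mathbb E\rho^m\le1+\mathbb E\|X\|^m\le C_m$. Take the $L^r$ norm over the data and add the bound of Lemma 4.2. ∎

### A.2. Proof of Theorem 3.3

By a volume comparison, the unit ball of $\mathbb R^{d-k}$ contains $2^{d-k}$ points at mutual distance at least $1/2$. Choose $M$ of them, $b_1,\dots,b_M$, and define
$$F_i:=\{c_\sigma(z,z_kb_i):z\in[\tfrac12,1]^k\},\qquad c_\sigma:=\sigma\sqrt{(\log2)/(k+1)}.$$
Each $F_i$ lies in a $k$-dimensional subspace, and every law on $\bigcup_iF_i$ belongs to $\mathcal P$. Distinct $F_i$ are at distance at least $c_\sigma/8$. Indeed, if $|z_k-z_k'|\le1/8$ and $i\neq l$, then $\|z_kb_i-z_k'b_l\|\ge1/4-1/8$.

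**Part (a).** For even $g$, regular grids on the $F_i$ give $m=Mg^k$ points at mutual distance at least $c/g$. Group them into pairs. For a sign vector $\omega$, let $p_\omega$ give the two points of pair $l$ the masses $(1\pm\omega_l\alpha)/m$, where $\alpha=\frac14(1\wedge\sqrt{m/n})$.

Let $\bar p$ be the image of $\tilde p$ under rounding to the nearest grid point. Then
$$W_r^r(\tilde p,p_\omega)\ge(c/g)^r\,\mathsf{TV}(\bar p,p_\omega).$$
The total variation is at least $\alpha/m$ times the number of pairs whose heavier point $\bar p$ misidentifies. Flipping one sign changes the law of the sample by a KL divergence of at most $6n\alpha^2/m\le3/8$. By Pinsker's inequality, each sign is therefore misidentified with probability at least $1/4$ under the uniform prior. Hence
$$\max_\omega\mathbb E\,W_r^r(\tilde p,p_\omega)\ge cg^{-r}\alpha.$$
The choices $g=2$ and $g=2\lceil(n/M)^{1/k}\rceil$ prove (a).

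**Part (b).** Let $\pi$ be the equal mixture of the uniform laws on the $F_i$. Let $\pi_m$ be the empirical measure of $m$ independent draws from $\pi$.

**Lemma A.1.** *There is $c_1>0$ with the following property. For $m\ge M^2$ and $\varepsilon_m:=c_1(M/m)^{1/k}$, every set of $W_1$-diameter at most $2\varepsilon_m$ contains $\pi_m$ with probability at most $e^{-m}$.*

**Lemma A.2.** *For fixed $N$ and $\varepsilon\le 1$, the family $\{Q_{\phi,h}\}$ has an $\varepsilon$-cover in $W_1$ of log-cardinality at most $CW^2L\,(L\log(WB)+\log(1/\varepsilon))$. The family of output laws in Proposition 3.4 has a $(1/n)$-cover of log-cardinality at most $H_n=n^{1/k}\,\mathrm{polylog}\,n$.*

Take $m=\lceil C'W^2L^2\log(WB)\rceil$, which is at least $M^2$. The $(\varepsilon_m/2)$-cover has log-cardinality at most $C(1+\log C')W^2L^2\log(WB)$, and this is less than $m$ for large $C'$.

By Lemma A.1 and a union bound, some realization of $\pi_m$ is farther than $\varepsilon_m$ from every center. Take it as $p^\star$. It is farther than $\varepsilon_m/2$ from every $Q_{\phi,h}$. ∎

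### A.3. Proof of Proposition 3.4

With $M=1$, let
$$p^\star=\sum_{j\ge1}\frac{\pi_{2^j}}{j(j+1)},$$
where the empirical measures are independent. Given $n$, let $j$ be minimal with $2^j\ge H_n+2\log n$, and condition on all summands except the $j$-th.

Fix a center $\nu$ of the cover in Lemma A.2. By Kantorovich duality, $W_1$ is a norm of the difference of its arguments. So the values of $\pi_{2^j}$ for which $W_1(p^\star,\nu)\le\varepsilon_{2^j}/(j(j+1))$ form a set of diameter at most $2\varepsilon_{2^j}$. By Lemma A.1, this inequality holds for some center with probability at most $n^{-2}$.

The Borel–Cantelli lemma shows that almost surely, for all large $n$, every output law is at distance at least
$$\frac{\varepsilon_{2^j}}{j(j+1)}-\frac1n\ge\frac{n^{-1/k^2}}{\mathrm{polylog}\,n}$$
from $p^\star$. Fix one such realization. ∎

### A.4. Proof of Proposition 3.1

Write $\rho=\rho(\mu)$. The zero network has $\Delta_0\le d$, and hence $\mathcal E_\mu(0)\le dS^{\gamma^2}$. This proves the claim when $\rho>S^{\gamma+2}$, so assume $\rho\le S^{\gamma+2}$.

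Enlarge each $V_i$ to dimension $k$, and let $A_i\in\mathbb R^{d\times k}$ have orthonormal columns spanning it. Assign each atom of $\mu$ to one subspace containing it. This gives $\mu=\sum_i(A_i)_\#\mu_i$ for finite measures $\mu_i$ on $\mathbb R^k$.

Let $h_0$ be the smallest power of two that is at least $C_1\rho(M/S)^{1/k}$, with $C_1\ge1$ chosen below. Then $h_0\ge1/S$. Put
$$a_j:=2^jh_0,\qquad\epsilon_j:=2^{-\gamma j}/4,\qquad\delta_j:=\epsilon_j^{10}.$$
The *levels* are the integers $j\ge0$ with $a_j\le S^\gamma$. There are $O(\ell)$ levels, and $\delta_j\ge e^{-C\ell}$ for each.

Fix a power of two $b\in[2\ell,4\ell]$. At level $j$, a *cell* is a half-open dyadic cube of side $a_j$, and a *block* is one of side $ba_j$. The *neighborhood* of a block is the union of the $3^k$ blocks that equal or touch it.

**Lemma A.3 (Compression).** *There are finitely supported measures $\nu_{ij}$ on $\mathbb R^k$, of mass at most $\mu_i(\mathbb R^k)$ and with weights at least $e^{-C\ell}$, that have the following properties.*

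*(i) For each level, $\sum_i\|(\mu_i-\nu_{ij})*\varphi_{a_j/2}\|_{L^1}\le C\delta_j$.*

*(ii) For each level there is a box of blocks outside which no block has an atom in its neighborhood. For each $i$, every block in the box has a binary record of length at most $C\ell^{2k+1}$. The atoms and weights of $\nu_{ij}$ in its neighborhood can be computed from the record and the block's position in time $\ell^C$.*

*(iii) For each $i$, the records of all levels, together with $O(\ell)$ extra bits per record, occupy at most $C(\rho/h_0)^k+C\ell^{2k+2}$ bits.*

We next describe a denoiser, with enough slack to allow finite-precision arithmetic. Given $y\in\mathbb R^d$ and $u\in[a_j,4a_j]$, proceed as follows.

- **(D1)** Find $\Pi^\circ$ within distance $u$ of a point $x'\in\mathcal U$ with $\|y-x'\|^2\le\mathrm{dist}(y,\mathcal U)^2+u^2$.
- **(D2)** For each $i$, list a subset of the atoms of $\nu_{ij}$ that includes all those within $\ell a_j$ of $A_i^\top y$. Map them to $\mathbb R^d$ by $A_i$. Denote the resulting points and weights, over all $i$, by $x_\alpha$ and $w_\alpha$.
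- **(D3)** Find $D^\circ$ within $u\epsilon_j$ of
$$\tilde D:=\frac{\sum_\alpha w_\alpha x_\alpha\varphi_u(y-x_\alpha)}{\sum_\alpha w_\alpha\varphi_u(y-x_\alpha)}.$$
If the list is empty, put $D^\circ=\Pi^\circ$.
- **(D4)** Return $\hat D=D^\circ$ if $\|D^\circ-\Pi^\circ\|\le4a_j\lceil\sqrt\kappa/\epsilon_j\rceil$. Otherwise return $\hat D=\Pi^\circ$.

**Lemma A.4 (Local denoiser).** *Let $y=X+uZ$ with $X\sim\mu$. Any measurable implementation of (D1)–(D4) satisfies $\mathbb E\|\hat D-D(y,u)\|^2\le Cu^2\kappa\epsilon_j^2$. For every $u>0$, (D1) alone gives $\mathbb E\|\Pi^\circ-D(y,u)\|^2\le Cu^2\kappa$.*

**Lemma A.5 (Memory).** *There is an absolute constant $c>0$ such that the following holds whenever $M\le cL'$ and $M(w+\log(W'L'))\le c\sqrt{W'}$. Take $M$ tables, each with at most $cW'^2L'^2\log W'/(Mw)$ words of $w$ bits. Some ReLU network of width $W'$, depth $L'$ and weight bound $W'$ maps any $M$ binary addresses, one per table, exactly to the addressed words.*

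**Step 1: storage.** For each $i$, concatenate the records. Let $w$ be twice the maximal record length, and cut the string into overlapping words of length $w$ starting every $w/2$ bits. Each record then lies inside one word.

A second table holds the start and length of each record. It is ordered by level and then lexicographically within the box, so its addresses are arithmetic functions of the level and block.

By Lemma A.3, each table has at most $CC_1^{-k}S/M+C\ell^{2k+2}$ bits. Choose $C_1$ large. Under (3), Lemma A.5 then applies to both families of tables with $W'=\lfloor W/2\rfloor$ and $L'=\lfloor L/4\rfloor$.

**Step 2: digitization.** Let $P=\lceil C_2\ell\rceil$ with $C_2$ large. Below, the constants in factors $e^{C\ell}$ do not depend on $C_2$. Call $(x,t)$ *exceptional* if $\|x\|>2^{P/4}$, or if some coordinate $z$ of $(x,t)$ satisfies $\mathrm{dist}(2^Pz,\mathbb Z)<2^{-P}$.

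The exceptional set has measure at most $e^{C\ell}2^{-P/2}$ under $\mathbb P(X_t\in\mathrm dx)\,\mathrm dt$. For the norm condition this is Markov's inequality, and for the time coordinate it is immediate. For the space coordinates, condition on $X$ and use $\sigma_t\ge1/(2S)$ together with $\sum_{m\in\mathbb Z}f(m+s)\le1+\max f$, which holds for every Gaussian density $f$.

For a non-exceptional input, the network finds the binary digits of $\lfloor2^Pz\rfloor+2^{2P}$ exactly. Start from $R=2^Pz+2^{2P}$, and for $i=2P,\dots,0$ set
$$d_i=\mathrm{ReLU}(2^P(R-2^i))-\mathrm{ReLU}(2^P(R-2^i)-1),\qquad R\leftarrow R-2^id_i.$$
Large factors are produced by repeated doubling. This step takes width $O(dP)$, depth $O(P^2)$ and weights $O(1)$.

**Step 3: arithmetic.** A Boolean circuit acting on these digits computes approximations of $y=x/m_t$ and $u=u_t$, and a number $u^\circ\in[u/2,u]$ that depends only on $t$. It performs (D1) by comparing the $M$ projections of $y$. If $u^\circ<h_0$, it sets $\hat D=\Pi^\circ$.

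Otherwise it selects the level $j$ with $a_j\le u^\circ<2a_j$, so that $u\in[a_j,4a_j]$. For each $i$, it finds the block containing the computed value of $A_i^\top y$. The two memory networks fetch the record of this block, and blocks outside the box contribute nothing. Since $b\ge2\ell$, decoding these records performs (D2). The circuit then performs (D3) and (D4), and outputs an approximation of $(\hat D-y)/(u_t\sigma_t)$.

Precision $O(P)$ suffices for all of this. On non-exceptional inputs, the squared distances and the exponents $\|y-x_\alpha\|^2/(2u^2)$ are computed with error at most $e^{C\ell}2^{-P/2}$. After the largest exponential is factored out, the denominator in (D3) is at least $e^{-C\ell}$. So $\tilde D$, and the final conversion of $\hat D$ to a score, also have error at most $e^{C\ell}2^{-P/2}$. For large $C_2$ this is below every tolerance in (D1)–(D3). The comparison in (D4) is done exactly on squared norms.

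The computation consists of $dM\ell^C$ polynomial-time operations on strings of length $\ell^C$, with the $A_i$ and the parameters of each level hard-wired. Each operation has a circuit of size $\ell^C$ (Arora & Barak, 2009, Chapter 6). We process components, coordinates and atoms in parallel, and use binary trees for sums and extrema. This gives size $dM\ell^C$ and depth $\ell^C$.

The gates are realized by $1-a$ and $\mathrm{ReLU}(a+a'-1)$. Bits pass unchanged through extra layers, and the output digits are converted to real numbers by doubling and halving. For large $C_0$, the whole network fits within (3). Let $\phi$ be its clipped version.

**Step 4: error.** Clipping is 1-Lipschitz, so it increases the distance to $s_t^\mu$ by at most $\|\mathrm{clip}(s_t^\mu)-s_t^\mu\|$. Since $\sigma_ts_t^\mu(X_t)=-\mathbb E[Z\mid X_t]$, Jensen's inequality bounds the mean square of this term by
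$$d\sigma_t^{-2}\,\mathbb E(|Z_1|-\ell)_+^2\le e^{C\ell-\ell^2/2}.$$
On the exceptional set we use the clipping bound, $\mathbb E\|s_t^\mu(X_t)\|^4\le3d^2\sigma_t^{-4}$, and the Cauchy–Schwarz inequality. Clipping, rounding and exceptional inputs therefore contribute at most $e^{C\ell}(e^{-\ell^2/2}+2^{-P/4})\le CS^{-\gamma}$ to (2).

Define $\hat D$ on exceptional inputs by exact arithmetic and apply Lemma A.4. We obtain
$$\mathcal E_\mu(\phi)\le CS^{-\gamma}+C\kappa h_0^\gamma+C\kappa\sum_{j\ge0}a_j^\gamma\epsilon_j^2\le C\kappa h_0^\gamma.\qquad∎$$

### A.5. Proof of Proposition 4.1

Write $\rho=\rho(\mu)$. If $h=1$, the output is $0$ and $W_r\le\rho$. Assume therefore that $J\ge1$.

**Step 1: relative entropy.** Let $X\sim\mu$, let $\mathbf B$ be an independent Brownian motion, and put $Y_i=X+\mathbf B_{v_i^2}$. Given $\zeta$, the sequence $Y_I,\dots,Y_0$ is Markov. The Brownian bridge formula gives
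$$Y_{i-1}=\beta Y_i+(1-\beta)X+v_{i-1}\sqrt{1-\beta}\,Z,$$
with $Z$ independent of $(X,Y_i)$.

For any law $\nu$ with mean $m$, we have
$$\mathsf{KL}(\nu\|\mathcal N(m',s^2I_d))=\mathsf{KL}(\nu\|\mathcal N(m,s^2I_d))+\frac{\|m-m'\|^2}{2s^2}.$$
Combine this with Lemma C.2, applied conditionally on $Y_i$ to $V=\sqrt{\beta^{-1}-1}\,(X-D(Y_i,v_i))/v_i$. Since $\beta^{-1}-1\le3/N$, the expected KL divergence from the exact step to the learned step is at most
$$\frac C{N^2}\,\frac{\mathbb E\|X-D(Y_i,v_i)\|^4}{v_i^4}+\frac CN\Delta_\phi(v_i). \tag{4}$$
By Lemma C.1 and Jensen's inequality, the fourth-moment ratio is at most $C\min(\kappa^2,\rho^4/v_i^4)\le C\kappa^2\rho/v_i$.

Fix $0\le j<J$. Over $i>jN$, the first terms of (4) sum to at most
$$\frac{C\kappa^2\rho}{N2^jh}\le C\kappa^2\rho\,2^{-j\gamma},$$
because $1/N\le h^\gamma$ and $2^jh\le1$. For the second terms, note that $\log_2v_i$ is uniform on an interval of length one, and almost every point lies in at most $N$ of these intervals. Therefore
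$$\mathbb E_\zeta\frac1N\sum_{jN<i\le I}\Delta_\phi(v_i)+\mathbb E_\zeta\Delta_\phi(v_{jN})\le C\int_{2^jh}^{S^\gamma}\Delta_\phi(u)\frac{\mathrm du}u\le C2^{-j\gamma}. \tag{5}$$
By convexity of KL, the initialization contributes at most $\rho^2/(2v_I^2)\le2\rho^2h^\gamma$.

Put $\xi_j:=D^\phi(Y_{jN},v_{jN})$. The chain rule and data processing give
$$\mathsf{KL}\big(\mathrm{law}(\xi_{J-1},\dots,\xi_j)\,\big\|\,\mathrm{law}(\hat\xi_{J-1},\dots,\hat\xi_j)\big)\le C\kappa^2\rho^22^{-j\gamma}. \tag{6}$$

**Step 2: coupling.** Generate $\xi_j$ and $\hat\xi_j$ in decreasing order of $j$, each from its conditional law given its own past. Use a maximal coupling as long as the two pasts agree. Finally, draw $X$ from its conditional law given all the $\xi_j$.

By Pinsker's inequality, the chain rule and (6), the first disagreement occurs at index $j$ with probability at most $C\kappa\rho2^{-j\gamma/2}$. Summing over indices at least $j$ gives
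$$\mathbb P(\hat\xi_j\ne\xi_j)\le C\kappa\rho2^{-j\gamma/2}.$$
Recall that $v_{jN}\le2^{j+1}h$. Markov's inequality, (5) and Lemma C.1 give, for every fixed $m\ge1$,
$$\mathbb P(\|\xi_j-X\|>\lambda_j)\le C2^{-j\gamma}+C_m\kappa^{m/2}2^{-(\theta-1)mj}.$$
Take $m=\lceil\gamma/(\theta-1)\rceil$. The events $E_j:=\{\|\hat\xi_j-X\|>\lambda_j\}$ then satisfy
$$\mathbb P(E_j)\le C(\kappa\rho)^C2^{-j\gamma/2},\qquad 0\le j<J. \tag{7}$$

**Step 3: read-out.** Put $\hat\xi_J=0$ and $E_J=\{\|X\|>\lambda_J\}$. Suppose that none of $E_J,\dots,E_i$ occurs. Then $\|\hat\xi_l-\hat\xi_{l+1}\|\le2\lambda_{l+1}$ for $i\le l<J$, so $O_i=\hat\xi_i$. Consequently
$$\|O_0-X\|\le\lambda_i+2\sum_{l\le i}\lambda_l\le C\lambda_i.$$
On $E_J$ we have instead $\|O_0\|\le C\lambda_J\le C\|X\|$. Considering the largest $j$ for which $E_j$ occurs, we obtain
$$\|O_0-X\|^r\le Ch^r+C\sum_{j<J}\lambda_j^r\mathbb 1_{E_j}+C\|X\|^r\mathbb 1_{E_J}.$$
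By (7) and $\theta r<\gamma/2$, the sum has expectation at most $C(\kappa\rho)^Ch^r$. Since $\lambda_J=h^{1-\theta}$, the last term has expectation at most $Ch^r\,\mathbb E\|X\|^{r\theta/(\theta-1)}\le C\rho^qh^r$. ∎

### A.6. Proof of Theorem 3.6

Take $M=1$ and $V_1=\mathbb R^d$, and note that $\rho(p_n)\le C$. Proposition 4.1 and Lemma A.4 apply with subspace dimension $d$. We repeat Appendix A.4 for $\mu=p_n$, now with $h_0$ the smallest power of two above $C_1S^{-1/k}+\eta$. Only the storage changes.

Call a dyadic cube *occupied* if it has positive $\mu$-mass. For $a\ge\eta$, at most $C(a^{-k}+1)$ cubes of side $a$ are occupied. In the proof of Lemma A.3, omit the truncation and allocate atoms only to occupied cells, so that $n_j\le C(a_j^{-k}+1)$. Keep records only for blocks with an occupied block in their neighborhood. Two additions are needed.

First, a record must identify the occupied cells. It uses $3^d$ bits to mark its occupied blocks. For every occupied cube of side $2a_j,\dots,ba_j$ within them, it uses $2^d$ bits to mark the occupied children. At level $j$ this costs at most $C(a_j^{-k}+\ell)$ bits in total.

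Second, the blocks with records no longer form a box. Fredman et al. (1984) show that $m$ keys of $O(\ell)$ bits, each with an attached word, can be stored in $O(m)$ words of $O(\ell)$ bits so that a lookup takes $O(1)$ reads and arithmetic operations. We use the pairs (level, block) as keys. Since $b^k\ge\ell$, this dictionary occupies
$$C\ell\sum_j\big((ba_j)^{-k}+1\big)\le Ch_0^{-k}+C\ell^2$$
bits. Each read uses one network from Lemma A.5, of depth $\lfloor L/C\rfloor$.

The total storage is $Ch_0^{-k}+C\ell^C$ bits, which fits for large $C_1$. Hence $\inf_\phi\mathcal E_{p_n}(\phi)\le Ch_0^\gamma$, and the argument of Appendix A.1 bounds $W_r(\hat p,p_n)$ as required.

Finally, Corollary 1.2 of Boissard & Le Gouic (2014) states that, on a space with covering numbers $O(\varepsilon^{-k})$ and $k>2r$, the empirical measure has expected $W_r$ error $O(n^{-1/k})$. Projecting the data onto $\mathcal M$ gives $\mathbb E\,W_r(p_n,p^\star)\le2\eta+Cn^{-1/k}$. ∎

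## B. Proof of Lemmas

### B.1. Proof of Lemma 4.2

Write $p^\star=\sum_iw_ip_i$, where $p_i$ is a probability measure on $V_i$, and label each observation by its component. Then $p_n=\sum_i\hat w_i\hat p_i$. Put $m_i=\int\|x\|^{4r}\mathrm dp_i$ and $a=\min(r/k,1/2)$.

Theorem 1 of Fournier & Guillin (2015), with moment order $4r$, bounds the expected $W_r^r$ error of $s$ samples from $p_i$ by $Cm_i^{1/4}s^{-a}$, times $\log(1+s)$ if $k=2r$. Let $\bar p=\sum_i\hat w_ip_i$. Conditioning on the labels and using Jensen's inequality gives
$$\mathbb E\,W_r^r(p_n,\bar p)\le C\Lambda_n^rn^{-a}\sum_iw_i^{1-a}m_i^{1/4}.$$
Leaving the common mass of $\bar p$ and $p^\star$ in place gives
$$\mathbb E\,W_r^r(\bar p,p^\star)\le2^{r-1}\sum_i\mathbb E|\hat w_i-w_i|\,m_i^{1/4}\le Cn^{-1/2}\sum_iw_i^{1/2}m_i^{1/4}.$$
For $a'\in\{a,1/2\}$, Hölder's inequality yields
$$\sum_iw_i^{1-a'}m_i^{1/4}\le\Big(\sum_iw_im_i\Big)^{1/4}\Big(\sum_iw_i\Big)^{3/4-a'}M^{a'}\le CM^{a'}.$$
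Since $M\le n$, the lemma follows. ∎

### B.2. Proof of Lemma A.1

A ball of radius $s<c_\sigma/16$ meets at most one $F_i$, so it has $\pi$-mass at most $Cs^k/M$. Hence, for $X\sim\pi$ and $\varepsilon^k\le1/M$,
$$\sup_x\mathbb E\,e^{-\|X-x\|/\varepsilon}\le C\varepsilon^k/M+e^{-c/\varepsilon}\le C\varepsilon^k/M.$$
If the set contains an empirical measure of $m$ points, fix one, with points $x_1,\dots,x_m$. If $\pi_m$ is also in the set, some permutation $\tau$ satisfies $\sum_l\|X_l-x_{\tau(l)}\|\le2m\varepsilon_m$. By a union bound and Markov's inequality, this has probability at most
$$m!\,e^{2m}(C\varepsilon_m^k/M)^m\le(Ce^2c_1^k)^m.$$
Choose $c_1$ small. ∎

### B.3. Proof of Lemma A.2

Round the parameters toward zero to a grid of mesh $\omega$. This leaves at most $(2B/\omega+1)^{2W^2L}$ networks. For input $z$, the activations of layer $l$ are bounded by $((W+1)B)^l(1\vee\|z\|_\infty)$. By induction over the layers, a network $\phi$ and its rounding $\phi'$ satisfy
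$$\|\phi(z)-\phi'(z)\|_\infty\le\omega L((W+1)B)^L(1\vee\|z\|_\infty). \tag{8}$$
Clipping preserves this bound. Put $\omega':=\omega(4WB)^L$.

In Algorithm 1, clipping gives $\|D^\phi(y,u)-y\|\le u\sqrt d\,\ell$. Hence $\mathbb E\|\hat Y_i\|^2\le S^C$, uniformly in $N$. There are $O(N\ell)$ steps, and each contributes at most $(C/N)\,\mathbb E\|\phi-\phi'\|^2$ to the KL divergence between the chains driven by $\phi$ and $\phi'$. By (8), their total variation distance is at most $S^C\omega'$.

The output has norm at most $CS^\theta$, and each $O_j$ is 1-Lipschitz in $O_{j+1}$ and in $\hat\xi_j$. It follows that $W_1(Q_{\phi,h},Q_{\phi',h})\le S^C\omega'$. There are $O(\ell)$ values of $h$, and $\ell\le CL\log W$. Choosing $\omega$ so that $S^C\omega'=\varepsilon$ proves the first claim.

The sampler in Proposition 3.4 solves $\mathrm dY=(Y+2\phi)\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B$ from a standard Gaussian for time $O(\log n)$. Its clipping gives $\|\phi\|\le n^{O(1)}$, so $\mathbb E\|Y_t\|^2\le n^{O(1)}$. By Girsanov's theorem and (8), rounding changes the output law by at most $n^{O(1)}\omega'$ in total variation. By the Cauchy–Schwarz inequality, the change in $W_1$ is at most $n^{O(1)}\sqrt{\omega'}$.

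Thus $\log(1/\omega)=\mathrm{polylog}\,n$ suffices for accuracy $1/n$. The $O(\log n)$ networks have $n^{1/k}\,\mathrm{polylog}\,n$ parameters in total, which proves the second claim. ∎

### B.4. Proof of Lemma A.3

**Truncation.** Let $R_j=\rho\delta_j^{-1/q}$. Since $q\ge20\gamma$, we have $R_j\le C\rho2^{j/2}$. Keep only the blocks that meet $[-R_j,R_j]^k$. By Markov's inequality this discards total mass at most $\delta_j$. The number of remaining cells is
$$n_j\le(2R_j/a_j+2b)^k\le C\big((\rho/h_0)^k2^{-jk/2}+\ell^k\big).$$

**Moment matching.** By Carathéodory's theorem, the restriction of $\mu_i$ to a cell can be replaced by a nonnegative measure on at most $s^k$ of its atoms, with the same moments of degree less than $s$.

Expand $\varphi_{a_j/2}(\cdot-z)$ in $z$ about the center of the cell. The Taylor polynomial of degree $s-1$ has the same integral under both measures. The $s$-th derivative of $\varphi_1$ in a unit direction has $L^1$ norm $\mathbb E|\mathrm{He}_s(Z_1)|\le\sqrt{s!}$, where $\mathrm{He}_s$ is the Hermite polynomial. So the remainder has $L^1$ norm at most $k^{s/2}/\sqrt{s!}$. This is at most $\delta_j$ for $s=s_j:=\lceil C(j+1)\rceil$.

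**Rounding.** Allocate $s_j^k$ slots to each cell, so that each component has $N_j=n_js_j^k$ slots. Round each location down to a dyadic grid of mesh between $\delta_ja_j/2$ and $\delta_ja_j$. After smoothing, this costs $C\delta_j$ per unit mass in $L^1$.

Let $\omega_{ij}$ be the largest power of two that is at most $\delta_j(\mu_i(\mathbb R^k)+1/M)/N_j$. Round each weight down to a multiple $z_\alpha\omega_{ij}$ with $z_\alpha$ an integer. Over all components, this loses mass at most $2\delta_j$. These steps define $\nu_{ij}$ and prove (i). The nonzero weights are at least $\omega_{ij}\ge e^{-C\ell}$.

**Coding.** A location relative to its cell takes $C(j+1)$ bits. Write $z_\alpha$ in a self-delimiting binary code of length at most $C\log(2+z_\alpha)\le C\ell$. The unit $\omega_{ij}$ is hard-wired in the decoder. Since $\sum_\alpha z_\alpha\le2N_j/\delta_j$, concavity gives
$$\sum_\alpha\log(2+z_\alpha)\le N_j\log(2+2/\delta_j)\le CN_j(j+1).$$

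Let the box consist of the retained blocks and those touching them. The record of a block lists the slots of the retained cells in its neighborhood, in a fixed order. Its length is at most $(3b)^ks_j^k\cdot C\ell$, which proves (ii).

Each slot appears in $3^k$ records, and there are at most $3^kn_j/b^k\le Cn_j/\ell$ records at level $j$. The total in (iii) is therefore at most
$$C\sum_jn_j(j+1)^{k+1}\le C(\rho/h_0)^k+C\ell^{2k+2}.\qquad∎$$

### B.5. Proof of Lemma A.4

Write $\epsilon=\epsilon_j$, $\delta=\delta_j$ and $K=\sqrt\kappa/\epsilon$. Let $\Pi(y)$ be a nearest point of $\mathcal U$ to $y$. By Lemma C.1, for every fixed $m$,
$$\|D-\Pi\|_{L^m}+\|D-\Pi^\circ\|_{L^m}\le C_mu\sqrt\kappa. \tag{9}$$
This proves the second assertion.

For a signed measure $\chi$ on $\mathcal U$, define
$$f_\chi(y)=\int\varphi_u(y-x)\,\chi(\mathrm dx),\qquad F_\chi(y)=\int(x-\Pi(y))\varphi_u(y-x)\,\chi(\mathrm dx).$$
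Let $f,F$ correspond to $\mu$, and let $\tilde f,\tilde F$ be the corresponding sums over the list in (D2). Then $D-\Pi=F/f$ and $\tilde D-\Pi=\tilde F/\tilde f$. We claim that
$$\|\tilde f-f\|_{L^1}\le C\delta,\qquad\|\tilde F-F\|_{L^1}\le Cu\sqrt\kappa\,\delta. \tag{10}$$

Take $\chi=(A_i)_\#(\mu_i-\nu_{ij})$ and $g=(\mu_i-\nu_{ij})*\varphi_u$. Decompose $y=A_iz+y^\perp$ with $y^\perp\perp V_i$. Then
$$f_\chi(y)=g(z)\varphi_u(y^\perp),\qquad F_\chi(y)=\big[(A_iz-\Pi(y))g(z)+u^2A_i\nabla g(z)\big]\varphi_u(y^\perp).$$
We have $\varphi_u=\varphi_{a_j/2}*\varphi_{u'}$ with $u'\ge u/2$, so
$$\|g\|_{L^1}+u\|\nabla g\|_{L^1}\le C\|(\mu_i-\nu_{ij})*\varphi_{a_j/2}\|_{L^1}.$$
For every $z$, Lemma C.1 gives $\int\|A_iz-\Pi(y)\|\varphi_u(y^\perp)\,\mathrm dy^\perp\le Cu\sqrt\kappa$. Summing over $i$ and using Lemma A.3(i) proves (10) for the complete list of atoms.

An atom $x_\alpha$ of component $i$ can be omitted at $y=x_\alpha+uZ$ only if $\|A_i^\top Z\|>\ell/4$. This event has probability at most $Ce^{-\ell^2/64}$. By the Cauchy–Schwarz inequality and Lemma C.1, omissions add at most $Ce^{-\ell^2/64}$ and $Cu\sqrt\kappa\,e^{-\ell^2/128}$ to the two norms. Since $\delta\ge e^{-C\ell}$, this proves (10).

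Now let $y$ have density $f$, and let $\Omega$ be the event that
$$|\tilde f-f|\le\epsilon^2f,\qquad\|\tilde F-F\|\le u\sqrt\kappa\,\epsilon^2f,\qquad\|D-\Pi\|\vee\|D-\Pi^\circ\|\le uK/2.$$
Markov's inequality, (10), and (9) with $m=8$ give $\mathbb P(\Omega^c)\le C\epsilon^8$. On $\Omega$,
$$\|\tilde D-D\|=\frac{\|(\tilde F-F)-(\tilde f-f)(D-\Pi)\|}{\tilde f}\le2u\sqrt\kappa\,\epsilon.$$
Thus $\|D^\circ-D\|\le3u\sqrt\kappa\,\epsilon\le uK/2$, and (D4) returns $D^\circ$.

In all cases $\|\hat D-\Pi^\circ\|\le8uK$, so $\|\hat D-D\|_{L^4}\le CuK$. The Cauchy–Schwarz inequality on $\Omega^c$ gives
$$\mathbb E\|\hat D-D\|^2\le9u^2\kappa\epsilon^2+Cu^2K^2\epsilon^4\le Cu^2\kappa\epsilon^2.\qquad∎$$

### B.6. Proof of Lemma A.5

After padding, assume that $M$ and $w$ are powers of two. Choose powers of two $H\asymp W'$ and $E\asymp L'$, with small absolute constants of proportionality. Choose a power of two $g\in(\frac14\log_2W',\frac12\log_2W']$, and put $v=2^g\le\sqrt{W'}$.

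Split an address into five bit fields $\alpha_1,\dots,\alpha_5$, which take $H$, $H/w$, $E/M$, $E$ and $g$ values respectively. This gives $H^2E^2g/(Mw)$ addresses, which is enough when $c$ is small. Each indicator $\mathbb 1\{\alpha_l=a\}$ is the ReLU of one minus a Hamming distance, so it takes one unit.

Fix a table, a value $(a_1,a_2,a_3)$ of the first three fields, and a bit position $s\in[w]$. Store the real number
$$y_{a_1a_2a_3s}=\sum_{e=1}^E2z_e(2v)^{-e}\in[0,1).$$
Here the $g$ binary digits of $z_e\in\{0,\dots,v-1\}$ are the $s$-th bits of the $g$ words whose addresses begin with $(a_1,a_2,a_3,e)$.

**Fetching.** Process the tables one after another. For each value $a_3$, use the $H$ units
$$\mathrm{ReLU}\Big(\sum_{a_1}y_{a_1a_2a_3s}\mathbb 1\{\alpha_1=a_1\}+\mathbb 1\{\alpha_2=a_2\}+\mathbb 1\{\alpha_3=a_3\}-2\Big),$$
indexed by $(a_2,s)$. Add them to one accumulator for each $s$. The accumulators end with the values $y_{\alpha_1\alpha_2\alpha_3s}$. All $M$ tables together take depth $O(E)$.

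**Decoding.** Process the $Mw$ accumulators in parallel. For $z\in\{0,\dots,v-1\}$, let $\psi_z$ be the trapezoid that equals $1$ on $[2z,2z+1]$ and vanishes outside $(2z-1,2z+2)$. It takes four ReLU units.

Since $2vy\in[2z_1,2z_1+1)$, we have $\psi_z(2vy)=\mathbb 1\{z=z_1\}$. The update $y\leftarrow2vy-\sum_z2z\,\psi_z(2vy)$ therefore removes the leading digit. At the $e$-th repetition, just before the update, add
$$\sum_{a=1}^g\mathrm{ReLU}\Big(\sum_z\mathrm{bit}_a(z)\,\psi_z(2vy)+\mathbb 1\{\alpha_4=e\}+\mathbb 1\{\alpha_5=a\}-2\Big)$$
to the output. After $E$ repetitions, the output is the requested bit.

All carried values are nonnegative, so they pass through ReLU layers unchanged. The depth is $O(E)$, the width is $O(H+Mwv+M\log(W'L'))$, and the weights are $O(v+\log(W'L'))$. These satisfy the stated bounds when the constants are small. ∎

## C. Auxiliary Lemmas

### C.1. Denoising on a union of subspaces

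**Lemma C.1.** *Let $G(z):=\max_{i,l}\|\mathrm{proj}_{V_i+V_l}z\|$, and fix $m\ge1$.*

*(i) For every orthogonal projection $R$, including the identity, $\|G(RZ)\|_{L^m}\le C_m\sqrt\kappa$.*

*(ii) If $x,x'\in\mathcal U$, $y=x+uz$ and $\|y-x'\|^2\le\|y-x\|^2+u^2$, then $\|x'-x\|\le u(2G(z)+1)$.*

*(iii) If $X\sim\mu$ is supported on $\mathcal U$, then $\|D(X+uZ,u)-X\|_{L^m}\le C_mu\sqrt\kappa$.*

*Proof.* Each $\mathrm{proj}_{V_i+V_l}RZ$ is a centered Gaussian vector whose covariance has rank at most $2k$ and norm at most one. Thus $\mathbb E\exp(G(RZ)^2/4)\le2^kM^2$, which gives (i).

For (ii), the vector $v=x'-x$ lies in some $V_i+V_l$. Expanding the hypothesis gives $\|v\|^2\le2uG(z)\|v\|+u^2$, and the claim follows.

For (iii), let $Y=X+uZ$, and let $\Pi(Y)$ be a nearest point of $\mathcal U$. Then $D-X=\mathbb E[X-\Pi(Y)\mid Y]-(X-\Pi(Y))$. Apply Jensen's inequality, (i) and (ii). ∎

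### C.2. Relative entropy of a Gaussian perturbation

**Lemma C.2.** *If $V$ is bounded, centered and independent of $Z$, then $\mathsf{KL}(\mathrm{law}(V+Z)\,\|\,\mathrm{law}(Z))\le\frac14\mathbb E\|V\|^4$.*

*Proof.* Let $\Sigma_s=\mathrm{Cov}(V\mid\sqrt sV+Z)$ and $\mathsf m(s)=\mathbb E\,\mathrm{tr}\,\Sigma_s$. We use two identities for the Gaussian channel (Guo et al., 2005; Payaró & Palomar, 2009):
$$I(V;V+Z)=\frac12\int_0^1\mathsf m(s)\,\mathrm ds,\qquad\mathsf m'(s)=-\mathbb E\|\Sigma_s\|_F^2.$$
The divergence equals
$$\tfrac12\mathbb E\|V\|^2-I(V;V+Z)=\tfrac12\int_0^1(\mathsf m(0)-\mathsf m(s))\,\mathrm ds.$$
Since $\mathbb E\|\Sigma_s\|_F^2\le\mathbb E(\mathrm{tr}\,\Sigma_s)^2\le\mathbb E\|V\|^4$, the claim follows. ∎
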